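\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Counting Proof of the Multi-Path Bound\\ for DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the multi-path bound of He, Guan, Zhao and Lv, which uses up to $m$ disjoint generalized paths to bound the response time of a DAG (directed acyclic graph) task under any work-conserving scheduler on $m$ identical cores. The original proof rearranges the schedule and constructs a list of virtual paths in it. We give a short, self-contained proof of the same theorem by counting, at each instant, the executing vertices that lie outside the given paths. The proof holds in continuous time and allows preemption, migration and early completion. It also yields a refined bound that is never larger than the original and is strictly smaller for some tasks.
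\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{arallel} real-time software is commonly described by a DAG (directed acyclic graph), whose vertices are sequential pieces of work and whose edges are dependencies. To certify that such a task meets its deadline on a multi-core platform, one needs a response time bound that covers every schedule the system may produce.

The classical bound, due to Graham \cite{graham}, depends on the total workload $vol(G)$ and the length $len(G)$ of a longest path. \emph{Multi-path bounds} \cite{long,degree,ueter,multi} take further paths into account. He, Guan, Zhao and Lv \cite[Theorem~1]{multi} proved that, for any disjoint generalized paths $\lambda_0,\dots,\lambda_k$ with $k<m$, the response time under work-conserving scheduling on $m$ identical cores satisfies
\begin{equation}\label{equ:intro}
R\le len(G)+\frac{vol(G)-\sum_{i=0}^{k}len(\lambda_i)}{m-k}.
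\end{equation}
Their proof extends the machinery of \cite{long} and is given in an eight-page supplement.

The difficulty lies in the denominator. All cores are busy for at least $R-len(G)$ time, and during that time at least $m-k-1$ of them work outside the given paths. This already proves (\ref{equ:intro}) with $m-k-1$ in place of $m-k$, when $k<m-1$. We obtain the missing unit by asking when this count is exact. It can be exact for at most $len(G)$ time, for the same reason that the time with an idle core is at most $len(G)$. So the theorem follows from two uses of one lemma.

The paper makes two contributions, both in the setting of \cite{multi}.
\begin{itemize}
\item The multi-path bound is proved at full strength by direct counting, without transforming the graph or the schedule (Section~\ref{sec:proof}).
\item The same count gives a refined bound, which for some tasks is below every value obtainable from (\ref{equ:intro}) (Section~\ref{sec:refined}).
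\end{itemize}

\section{Related Work}
\label{sec:related}

Graham \cite{graham} traced a path backwards from the end of a schedule so that it covers every instant with an idle core. Our Lemma~\ref{lem:time} is this argument, applied to a subset of the vertices.

The closest work is that of He, Guan, Lv, Jiang and Chang \cite{long}, who proved (\ref{equ:intro}) when $\lambda_0$ is a longest path. They work in discrete time, split vertices into unit pieces, and swap pieces between cores to obtain a regular execution sequence. They then construct disjoint virtual paths and bound their total length from below, keeping track of the workload lost through early completion. In \cite{multi}, this derivation is adapted to an arbitrary $\lambda_0$.

We keep two ideas of \cite{long}. First, the path built in our Lemma~\ref{lem:time} is, for the union of the given paths, their \emph{restricted critical path}. Second, the reasoning in our Lemma~\ref{lem:instant} corresponds to their Lemma~3 and to the two cases in the proof of their Lemma~4. What is new is to read these facts as the equality case of a count, after which one summation finishes the proof. This replaces the whole virtual path argument (Lemma~2, Algorithm~1 and Lemmas~5--9 of \cite{long}), which includes what its authors identify as the hardest part of their work. The adaptations made in \cite{multi} become unnecessary too.

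Ueter, G\"unzel, von der Br\"uggen and Chen \cite{ueter} also count the cores that work outside the given paths. Their proof is short, but it reaches the denominator $m-k$ by giving the outside vertices preemptive priority, so it does not cover all work-conserving schedulers. Without preemption they obtain $m-k-1$ (Corollary~7 of their preprint), by the easy count recalled in Section~\ref{sec:intro}. The bound of \cite{degree} needs no priorities but has denominator $1$.

The multi-path technique has since been extended to tasks with conditional branches \cite{conditional}. We have not examined the proofs in that article, and our comparison is with \cite{long,ueter,multi}.

\section{System Model}
\label{sec:model}

We use the model and the notation of \cite{multi}.

\subsection{Task Model}

A task is a finite DAG $G=(V,E)$ in which each vertex $v$ has a WCET (worst-case execution time) $c(v)\ge0$. If $u\ne v$ and a path leads from $u$ to $v$, then $u$ is an \emph{ancestor} of $v$ and $v$ is a \emph{descendant} of $u$. After adding vertices of zero WCET if needed, $G$ has a single source and a single sink $v_{snk}$. Every other vertex is then an ancestor of $v_{snk}$.

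For $S\subseteq V$, write $vol(S)=\sum_{v\in S}c(v)$, and put $vol(G)=vol(V)$. A \emph{generalized path} is a vertex set $\lambda$ in which, of any two distinct vertices, one is an ancestor of the other. Its length is $len(\lambda)=vol(\lambda)$. Each generalized path is contained in a path, so its length is at most $len(G)$, the length of a longest path.

A \emph{generalized path list} $(\lambda_i)_0^k$ consists of pairwise disjoint generalized paths $\lambda_0,\dots,\lambda_k$.

\subsection{Scheduling Model}

The task starts at time $0$ on $m$ identical cores, each of which executes at most one vertex at a time. In an \emph{execution sequence}, every vertex $v$ has a finish time $f(v)$, no earlier than those of its ancestors. At time $t$, vertex $v$ is \emph{unfinished} if $t<f(v)$, and \emph{eligible} if it is unfinished and none of its ancestors is.

A vertex $v$ executes only while it is eligible, on at most one core at a time, and for a total time of at most $c(v)$. Its execution may be divided into several intervals $[a,b)$, possibly on different cores. The scheduling is \emph{work-conserving} if, whenever a core is idle, every eligible vertex is executing. The \emph{response time} is $R=f(v_{snk})$.

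By these rules, no descendant of an unfinished vertex is executing. In particular, a generalized path has at most one executing vertex at any time.

\begin{example}\label{exp:task}
Let $G$ consist of four independent vertices $v_1,\dots,v_4$ of WCET $1$, between a source and a sink of WCET $0$. Then $len(G)=1$ and $vol(G)=4$. On $m=3$ cores, a work-conserving scheduler may execute $v_1,v_2,v_3$ during $[0,1)$ and $v_4$ during $[1,2)$, so that $R=2$.
\end{example}

\section{Proof of the Multi-Path Bound}
\label{sec:proof}

Fix a work-conserving execution sequence. All times below lie in $[0,R)$.

\begin{definition}[Advancing Set]
A set $S\subseteq V$ \emph{advances} at time $t$ if every unfinished vertex of $S$ is executing or has an executing ancestor in $S$.
\end{definition}

\begin{lemma}\label{lem:time}
A set $S$ that contains $v_{snk}$ advances for a total time of at most $len(G)$.
\end{lemma}

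\begin{proof}
Put $\pi_0=v_{snk}$. As long as $\pi_i$ has an ancestor in $S$, let $\pi_{i+1}$ be such an ancestor with the largest finish time. The vertices $\pi_i$ form a generalized path $\lambda\subseteq S$.

Suppose $S$ advances at $t$. Since $\pi_0$ is unfinished, there is a largest $i$ such that $\pi_i$ is unfinished at $t$. By construction, all ancestors of $\pi_i$ in $S$ have finished, so $\pi_i$ itself is executing. Thus $S$ advances only while a vertex of $\lambda$ executes, which takes at most $len(\lambda)\le len(G)$ time.
\end{proof}

Given a generalized path list $(\lambda_i)_0^k$ with $k<m$, let $C=\lambda_0\cup\dots\cup\lambda_k$. Let $n(t)$ be the number of vertices outside $C$ that are executing at $t$, and let
\[
b(t)=\begin{cases}
m-k-1 & \text{if all cores are busy at } t,\\
0 & \text{otherwise.}
\end{cases}
\]
At most $k+1$ vertices of $C$ execute at once, so $n(t)\ge b(t)$.

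\begin{lemma}\label{lem:instant}
If a core is idle at $t$, then $V$ advances at $t$. If $n(t)=b(t)$, then $C$ advances at $t$.
\end{lemma}

\begin{proof}
Suppose a core is idle. Every unfinished vertex is eligible or has an eligible ancestor, and all eligible vertices are executing. So $V$ advances. If also $n(t)=b(t)=0$, then every executing vertex lies in $C$, so $C$ advances as well.

Suppose all cores are busy and $n(t)=b(t)=m-k-1$. Then $k+1$ vertices of $C$ are executing, one in each $\lambda_i$. If $v\in\lambda_i$ is unfinished, the executing vertex of $\lambda_i$ is not a descendant of $v$, so it is $v$ or an ancestor of $v$. Hence $C$ advances.
\end{proof}

\begin{theorem}[Theorem 1 of \cite{multi}]\label{thm:bound}
Let $(\lambda_i)_0^k$ be any generalized path list of $G$ with $0\le k\le m-1$. Every work-conserving execution sequence of $G$ on $m$ identical cores satisfies
\begin{equation}\label{equ:bound}
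R\le\min_{0\le j\le k}\left\{len(G)+\frac{vol(G)-\sum_{i=0}^{j}len(\lambda_i)}{m-j}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Each prefix of the list is again a list, so it suffices to treat $j=k$. We may assume $v_{snk}\in C$, since otherwise adding $v_{snk}$ to $\lambda_0$ gives a list whose bound is no larger.

Put $D=R-len(G)$. By Lemma~\ref{lem:time}, each of $V$ and $C$ fails to advance for at least $D$ time. By Lemma~\ref{lem:instant}, all cores are therefore busy for at least $D$ time, and the nonnegative integer $n(t)-b(t)$ is positive for at least $D$ time. Hence
\begin{align}
vol(V\setminus C)&\ge\int_0^R n(t)\,dt \notag\\
&=\int_0^R b(t)\,dt+\int_0^R\bigl(n(t)-b(t)\bigr)\,dt \notag\\
&\ge(m-k-1)D+D=(m-k)D. \label{equ:count}
\end{align}
Since $vol(V\setminus C)=vol(G)-\sum_{i=0}^k len(\lambda_i)$, dividing by $m-k$ proves the theorem.
\end{proof}

\begin{example}\label{exp:count}
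In Example~\ref{exp:task}, take $\lambda_0=\{v_1,v_{snk}\}$ and $\lambda_1=\{v_2\}$. Then $C$ advances exactly during $[0,1)$, and $V$ exactly during $[1,2)$. Both inequalities in (\ref{equ:count}) are equalities, and the bound equals $R=2$.

Here $n(t)=1$ throughout, so there is no instant at which $m-k=2$ cores work outside $C$. The two terms in (\ref{equ:count}) are collected at different times, which is why the proof estimates them separately.
\end{example}

\section{A Refinement of the Bound}
\label{sec:refined}

This section records a by-product of the proof. Let $len(C)$ be the largest length of a generalized path of $G$ contained in $C$.

\begin{theorem}\label{thm:refined}
Let $(\lambda_i)_0^k$, $0\le k\le m-1$, be a generalized path list whose union $C$ contains $v_{snk}$. Every work-conserving execution sequence of $G$ on $m$ identical cores satisfies
\begin{equation}\label{equ:refined}
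R\le len(G)+\frac{vol(V\setminus C)-\bigl(len(G)-len(C)\bigr)}{m-k}.
\end{equation}
\end{theorem}

\begin{proof}
For $S=C$, the generalized path in the proof of Lemma~\ref{lem:time} lies in $C$. So $C$ advances for at most $len(C)$ time, and (\ref{equ:count}) improves to
\[
vol(V\setminus C)\ge(m-k-1)\bigl(R-len(G)\bigr)+R-len(C).
\]
Solving for $R$ gives (\ref{equ:refined}).
\end{proof}

We have $len(C)\le len(G)$. Applying Theorem~\ref{thm:refined} to each prefix of a list, with the sink added if necessary, therefore gives a bound no larger than (\ref{equ:bound}). The next example shows a strict gain, even when the list in (\ref{equ:bound}) is chosen optimally. It is modeled on the task that \cite{multi} uses in its comparison with \cite{ueter}.

\begin{example}\label{exp:refined}
Let $m=2$. Take vertices $v_1,\dots,v_5$ of WCET $1$ with edges $(v_1,v_2)$, $(v_1,v_3)$, $(v_3,v_5)$ and $(v_4,v_5)$, and add a source and a sink of WCET $0$. Then $len(G)=3$ and $vol(G)=5$.

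One generalized path covers a workload of at most $3$. Two cover at most $4$, because each contains at most one of $v_2,v_3,v_4$. So for every list, the bound (\ref{equ:bound}) is at least
\[
\min\{3+2/2,\ 3+1/1\}=4.
\]
For $\lambda_0=\{v_1,v_2,v_{snk}\}$ and $\lambda_1=\{v_4,v_5\}$, we have $vol(V\setminus C)=1$ and $len(C)=2$, so (\ref{equ:refined}) gives $R\le3$. This equals $len(G)$ and is thus the exact worst-case response time.
\end{example}

For a given list, $len(C)$ is found by one longest path computation, after setting the WCETs outside $C$ to zero. We do not address how to choose the list that minimizes (\ref{equ:refined}).

\section{Conclusion}

We proved the multi-path bound for work-conserving scheduling on identical cores by counting the work done outside the given paths. Graham's backward argument, applied to all vertices, supplies $m-k-1$ units of the denominator. The same argument, applied to the union of the paths, supplies the last unit. Using the actual length of that union in the second step refines the bound.

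\begin{thebibliography}{9}

\bibitem{graham}
R.~L. Graham, ``Bounds on multiprocessing timing anomalies,'' \emph{SIAM J. Appl. Math.}, vol.~17, no.~2, pp.~416--429, 1969.

\bibitem{long}
Q.~He, N.~Guan, M.~Lv, X.~Jiang, and W.~Chang, ``Bounding the response time of DAG tasks using long paths,'' in \emph{Proc. IEEE Real-Time Systems Symposium (RTSS)}, 2022. Numbering follows arXiv:2211.08800.

\bibitem{degree}
Q.~He, N.~Guan, M.~Lv, and Z.~Gu, ``On the degree of parallelism in real-time scheduling of DAG tasks,'' in \emph{Proc. Design, Automation and Test in Europe (DATE)}, 2023.

\bibitem{ueter}
N.~Ueter, M.~G\"unzel, G.~von der Br\"uggen, and J.-J. Chen, ``Parallel path progression DAG scheduling,'' \emph{IEEE Trans. Comput.}, vol.~72, no.~10, 2023. Preprint: arXiv:2208.11830.

\bibitem{multi}
Q.~He, N.~Guan, S.~Zhao, and M.~Lv, ``Multipath bound for DAG tasks,'' \emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, vol.~44, pp.~1676--1689, 2025. Numbering follows arXiv:2310.15471.

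\bibitem{conditional}
Q.~He \emph{et al.}, ``Multi-path bound for parallel tasks with conditional branches,'' \emph{IEEE Trans. Comput.}, pp.~3873--3887, 2025.

\end{thebibliography}

\end{document}
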